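# The Prior–Observation Symmetry of Relaxation Paths for Smooth Steep Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubiner and Singer noticed that the relaxation path of maximum entropy with max-norm constraints is symmetric under an exchange of the prior and the observed distribution. We ask which other divergences and norms share this symmetry. We allow every norm, and every Bregman divergence whose generator is $C^3$, has a positive definite Hessian, and is steep at the boundary. For distributions over at least four symbols there are no others. The divergence must be a multiple of the relative entropy and the norm must be a weighted max-norm, which is exactly the original problem with its multiplicities. On an arbitrary polytope of dimension at least three, the only further example is a product of one-dimensional problems on a parallelotope. For the max-norm over at least seven symbols, far less than the full symmetry is needed. Under any other divergence in our class, the two paths already select different second features on an open set of inputs.

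## 1 Introduction

Maximum entropy (max-ent) estimation balances a prior distribution against observed data. In its relaxed form, the estimate is the distribution closest to the prior among those within a given tolerance of the observations (Dudík et al., 2007). The two inputs thus play very different parts: the prior enters through a divergence, and the observations through a norm.

It is therefore surprising that they can be exchanged. Dubiner and Singer (2011) showed that, for the relative entropy and the max-norm, the swapped problem traces the same normalized residuals with the opposite sign. They also proposed replacing the relative entropy by other Bregman divergences, such as the Itakura–Saito distance. Dubiner, Gavish, and Singer (2013) developed the path for separable objectives. Neither work asks how far the symmetry extends, and we know of no converse to it.

The closest results are axiomatic. Csiszár (1991) characterized least squares and max-ent by postulates on inference from linear equality constraints. On the simplex, the relative entropy is, up to scale, the only Bregman divergence that is also an $f$-divergence (Amari, 2009). With at least three symbols it is also the only one that respects sufficient statistics, even among non-separable divergences (Jiao et al., 2014). These results take the domain as given and involve no norm. The symmetry we study also differs from symmetry of the divergence itself, which holds only for quadratic generators (Boissonnat et al., 2010).

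In this paper we show that, for smooth steep generators on polytopes of dimension at least three, the symmetry restricts the domain, the divergence, and the norm at once. We assume no separability, no invariance under relabeling, and nothing about the norm. Sec. 2 describes the setting. In Sec. 3 we recast the symmetry as the commutation of two motions. Sec. 4 studies the case in which both motions are straight, and Sec. 5 uses the corners of the domain to show that this case must occur. The classification follows in Sec. 6. In Sec. 7 we show that, for the max-norm over at least seven symbols, agreement on the second selected feature already forces the relative entropy. Sec. 8 lists what remains open.

## 2 Notations and Problem Setting

Throughout, $\Omega$ is the interior of a bounded, full-dimensional convex polytope in $\mathbb R^d$, with $d\ge3$. Its vertices, edges, and facets are those of its closure $\bar\Omega$. A *chord* is a nonempty intersection of $\Omega$ with a line. We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for an arbitrary norm.

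A *generator* is a function $\phi\in C^3(\Omega)$ whose Hessian $H(x)$ is positive definite and whose gradient $\theta=\nabla\phi$ is *steep*, meaning that $|\theta(x)|\to\infty$ as $x\to\partial\Omega$. We identify generators that differ by an affine function. Given a prior $u\in\Omega$, an observation $q\in\Omega$, and a tolerance $\delta>0$, we consider

$$\min_{p\in\Omega}\ \phi(p)-\phi(u)-\langle\theta(u),p-u\rangle\quad\text{such that}\quad\|p-q\|\le\delta. \tag{1}$$

Steepness is the standard condition that keeps the minimizer off the boundary, so (1) has a unique solution $p(\delta)\in\Omega$ (Bauschke and Borwein, 1997). The constraint is tight exactly when $\delta\le\|u-q\|$. We collect the normalized residuals in the set

$$R(u,q)=\Big\{\frac{p(\delta)-q}{\delta}\ :\ 0<\delta\le\|u-q\|\Big\}.$$

We call the problem *symmetric* if $R(q,u)=-R(u,q)$ for all $u,q\in\Omega$. The two paths may reach corresponding residuals at different tolerances. The definition is invariant under affine changes of coordinates.

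Our main example is the open simplex $\Delta$ on $n=d+1$ symbols, with vertices $e_1,\dots,e_n$. Its directions are the vectors with $\sum_jv_j=0$, and we define $\xi_i$ by $\langle\xi_i,v\rangle=v_i$. Take

$$\phi(x)=\sum_jx_j\log x_j,\qquad \|v\|=\max_j|v_j|/m_j,\qquad m_j>0 .$$

Dividing the $j$'th coordinate by $m_j$ turns (1) into the problem of Dubiner and Singer with multiplicities $m_j$.

We recall their argument for the symmetry. Let $F_j$ cap its argument to $[-m_j,m_j]$. By the optimality conditions, a direction $v$ gives the solution $q+\delta v$ if and only if, for some $z>0$,

$$v_j=F_j\big((zu_j-q_j)/\delta\big)\quad\text{for all }j. \tag{2}$$

Setting $\varepsilon=\delta/z$ gives $-v_j=F_j((q_j/z-u_j)/\varepsilon)$, which is (2) for the swapped problem at tolerance $\varepsilon$.

A second example is the cube $(0,1)^d$ with a separable generator $\sum_jf_j(x_j)$ and a weighted max-norm. Here the coordinates do not interact. Formula (2) holds with $z=1$, so this problem is symmetric as well.

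## 3 Problem Reformulation

We begin with two consequences of steepness. First, $\theta$ is an injective, proper local diffeomorphism. Its image is open and closed, so $\theta$ is a $C^2$ diffeomorphism onto $\mathbb R^d$. Second, dividing the inequality $\langle\theta(x_k)-\theta(y),x_k-y\rangle\ge0$ by $|\theta(x_k)|$ shows that

$$x_k\to b\in\partial\Omega\ \Longrightarrow\ \text{every limit point of }\ \theta(x_k)/|\theta(x_k)|\ \text{ is an outer normal at }b. \tag{3}$$

For a vector $\xi\ne0$ we define

$$\Phi_s(x)=\theta^{-1}(\theta(x)+s\xi),\qquad w(x)=H(x)^{-1}\xi .$$

Thus $\Phi_s$, $s\in\mathbb R$, is the flow of the field $w$. Since $\langle\xi,w\rangle>0$, the function $\langle\xi,x\rangle$ increases along the flow. We denote the Jacobian of $w$ by $J(x)$.

Let $v$ be a unit vector of the norm $\|\cdot\|$ at which the norm is differentiable, and let $\xi$ be its gradient there. We call $v$ *smooth* and $\xi$ its *normal*. Then $\langle\xi,v\rangle=1$ and $\xi$ has dual norm one. A point $q+\delta v\in\Omega$ solves (1) exactly when $\theta(u)-\theta(q+\delta v)$ is a nonnegative multiple of $\xi$. Applying the same criterion to $-v$ in the swapped problem gives the following lemma.

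**Lemma 3.1** *Let the problem be symmetric and let $v$ be smooth with normal $\xi$. For all $u,q\in\Omega$,*

$$u=\Phi_\lambda(q+\delta v)\ \text{ for some }\lambda\ge0,\ \delta>0\iff u=\Phi_{\lambda'}(q)+\varepsilon v\ \text{ for some }\lambda'\ge0,\ \varepsilon>0 .$$

In words, the same points are reached whichever of the two motions comes first. We use this fact both for very long moves and for very short ones. For short moves we need a variant of the usual commutator calculation for flows.

**Lemma 3.2** *Fix $\xi\neq0$ and $x\in\Omega$. Let $E$ be a subspace with $v\in E$ and $w(x)\notin E$. Suppose that for every small $r>0$ there is $\lambda=O(r)$ with $\Phi_r(x)-\Phi_\lambda(x-rv)\in E$. Then $J(x)v\in E+\mathbb Rw(x)$.*

**Proof** With $w$ and $J$ evaluated at $x$, Taylor's formula gives

$$\Phi_s(x+h)=x+h+sw+sJh+\tfrac12s^2Jw+o(s^2+|h|^2).$$

Hence, modulo $E$,

$$(\lambda-r)w\equiv\lambda r\,Jv+\tfrac12(r^2-\lambda^2)Jw+o(r^2).$$

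The right side is $O(r^2)$ and $w\notin E$, so $\lambda=r+O(r^2)$. Now divide by $r^2$ and let $r\to0$. ∎

**Lemma 3.3** *Let the problem be symmetric and let $v$ be smooth with normal $\xi$. Then $v$, $w(x)$, and $J(x)v$ are linearly dependent at every $x\in\Omega$.*

**Proof** We may assume that $w(x)\notin\mathbb Rv$. Put $q=x-rv$ and $u=\Phi_r(x)$. By Lemma 3.1, $u=\Phi_\lambda(q)+\varepsilon v$ with $\lambda\ge0$ and $\varepsilon>0$. Pairing with $\xi$ gives $\varepsilon\le\langle\xi,u-q\rangle=O(r)$. Therefore $\lambda\xi=\theta(u-\varepsilon v)-\theta(q)=O(r)$, and Lemma 3.2 applies with $E=\mathbb Rv$. ∎

## 4 The Field $w(x)$

We now examine what happens when the dependence in Lemma 3.3 holds for all $v$ with a single $\xi$. This section does not assume symmetry.

Suppose that $v,w,Jv$ are dependent for all $v$ at some point $x$, and work modulo $w$. For $v\notin\mathbb Rw$, the class of $Jv$ is a multiple of the class of $v$. Applying this to $v$ and $v+w$ shows that the class of $Jw$ is a multiple of every nonzero class, hence zero. Thus $J$ acts on the quotient, and every vector there is an eigenvector. The action is scalar, which means that

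$$J(x)=a(x)I+w(x)\beta(x)^{\top} \tag{4}$$

for a scalar $a(x)$ and a vector $\beta(x)$. Wherever (4) holds, $a$ and $\beta$ are unique and continuous. We call $\xi$ *central* if (4) holds throughout $\Omega$.

**Lemma 4.1** *If (4) holds on a nonempty open convex set $U\subseteq\Omega$, then the lines $x+\mathbb Rw(x)$, $x\in U$, pass through a common point, possibly at infinity.*

**Proof** Let $x,y\in U$ and $v=y-x$. By (4), the class of $w(x+sv)$ modulo $v$ satisfies the linear differential equation $\bar w'=\langle\beta,v\rangle\bar w$. Hence $w(y)\in\operatorname{span}(w(x),v)$, so any two of the lines meet in projective space.

We finish with a classical incidence argument. Take two distinct lines, meeting at $c$ and spanning a plane $\Pi$. Every line not contained in $\Pi$ meets both, so it passes through $c$. Such a line exists because $d\ge3$. Every line inside $\Pi$ must meet it, and so passes through $c$ too. ∎

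The next lemma concerns curves that are straight in both the $x$ and the $\theta$ coordinates. These are known as doubly autoparallel (Ohara and Ishi, 2017).

**Lemma 4.2** *If $w$ is parallel to a chord at each of its points, then one endpoint of the chord maximizes $\langle\xi,\cdot\rangle$ over $\bar\Omega$ and the other minimizes it.*

**Proof** Since $Hw=\xi$, the map $\theta$ sends the chord injectively into a line parallel to $\xi$. By steepness the image is the whole line. Now apply (3) at both ends. ∎

These two lemmas determine the shape of the domain. By a *frustum* we mean the convex hull of two parallel facets, its *bases*, that are related by a translation or a positive homothety. Each vertex of a frustum lies on exactly one edge that joins the bases.

**Lemma 4.3** *If $\xi$ is central, then one of the following holds.*

1. *$\bar\Omega$ is a pyramid with base orthogonal to $\xi$ and apex $c$, and $w(x)$ is parallel to $c-x$.*
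2. *$\bar\Omega$ is a frustum with bases orthogonal to $\xi$, and $w$ is tangent to the segments that join corresponding points of the bases.*

**Proof** Let $c$ be the point given by Lemma 4.1. It is not in $\Omega$, since $w$ is continuous and nonzero. The chords on lines through $c$ cover $\Omega$. By Lemma 4.2, each of them joins the two supporting hyperplanes orthogonal to $\xi$. In particular, $c$ is not strictly between these hyperplanes.

If $c$ lies on one of them, all the chords end at $c$ and we are in the first case. Otherwise, projection from $c$ is a translation or a positive homothety between the hyperplanes, and we are in the second case. ∎

Enough pyramids determine the generator. This step is a differential relative of the classical grouping characterization of entropy.

**Lemma 4.4** *Let $\Omega=\Delta$. If $H(x)(e_i-x)$ is parallel to $\xi_i$ for all $x$ and all $i\le n-1$, then $\phi$ is a positive multiple of $\sum_jx_j\log x_j$.*

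**Proof** Use the coordinates $x=(x_1,\dots,x_d)$, with $x_n=1-\sum_{j\le d}x_j$. The hypothesis reads $H_{ij}=(Hx)_j$ for $i\ne j$. Since $H$ is symmetric, all its off-diagonal entries and all entries of $Hx$ equal one function $h$. From

$$h=H_{jj}x_j+h(1-x_n-x_j)$$

we get $H_{jj}=h+hx_n/x_j$. Therefore $H=\gamma H_0$, where $\gamma=hx_n$ and $H_0=\operatorname{diag}(1/x_j)+\mathbf 1\mathbf 1^\top/x_n$ is the Hessian of $\sum_{j\le n}x_j\log x_j$.

For every constant vector $y\neq0$, both $H_0y$ and $\gamma H_0y$ are gradients. Equality of mixed partial derivatives makes $\nabla\gamma$ parallel to $H_0y$. As $y$ is arbitrary, $\gamma$ is constant. ∎

## 5 Tracking Exit Facets

If the unit ball had a flat facet, Lemma 3.3 would make its normal central. A general unit ball need not have any flat piece. In this section we use long moves to show that the corners of $\Omega$ force such pieces to exist.

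Call a smooth unit vector *generic* if it lies in no proper subspace spanned by differences of vertices of $\Omega$. There are finitely many such subspaces, and a norm is differentiable almost everywhere. Hence almost every direction is generic.

**Lemma 5.1** *Let the problem be symmetric. Let $v$ be generic with normal $\xi$, and suppose that $b-sv\in\Omega$ for some vertex $b$ and some $s>0$. Then $\xi$ is orthogonal to a facet of $\Omega$.*

**Proof** Suppose not. Then the outer normal $\eta_G$ of each facet $G$ is nonzero modulo $\xi$. Write $G\sim G'$ if $\eta_G$ and $\eta_{G'}$ are positive multiples of each other modulo $\xi$. We say that $x\in\Omega$ *exits through* $G$ if the ray from $x$ in direction $v$ leaves $\Omega$ at a relative interior point of $G$.

*Step 1: the flow preserves the class of the exit facet.* Suppose that $q$ exits through $G$ and $\Phi_s(q)$ exits through $G'$. We claim that $G\sim G'$. Exchanging the two points if necessary, assume that $s\ge0$.

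Let $u_k=\Phi_s(q)+\varepsilon_kv\in\Omega$ tend to the exit point on $G'$. By Lemma 3.1 there are points $p_k=q+\delta_kv\in\Omega$, with $\delta_k>0$, such that

$$\theta(p_k)\equiv\theta(u_k)\pmod\xi .$$

By (3), $\theta(u_k)$ tends to infinity in the direction $\eta_{G'}$. This direction is nonzero modulo $\xi$, so $\theta(p_k)$ tends to infinity as well. Hence $p_k$ tends to the exit point on $G$, and $\theta(p_k)$ has limiting direction $\eta_G$. Comparing the two directions modulo $\xi$ proves the claim.

*Step 2: $w$ is parallel to $v$ on the chord $\Omega\cap(b+\mathbb Rv)$.* Fix a point $x$ of this chord and write $w=w(x)$. In this step we consider only the facets that contain $b$. They satisfy $\langle\eta_G,v\rangle>0$, and we scale their normals so that $\langle\eta_G,v\rangle=1$. Define

$$U_G=\{h:\ \langle\eta_G,h\rangle>\langle\eta_{G'},h\rangle\ \text{ for all }G'\ne G\}.$$

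These open cones are nonempty, and for small $h\in U_G$ the point $x+h$ exits through $G$. For fixed $h$ and $s$,

$$\Phi_{rs}(x+rh)=x+r(h+sw)+o(r)\qquad(r\downarrow0).$$

By Step 1, if $h\in U_G$ and $h+sw\in U_{G'}$, then $G\sim G'$.

Let $M_+$ and $M_-$ be the largest and smallest values of $\langle\eta_G,w\rangle$. Given $G$, choose $h\in U_G$ on which all the normals take distinct values, and let $s\to\pm\infty$. We find that the class of $G$ contains a facet attaining $M_+$ and a facet attaining $M_-$.

The normals at $b$ span $\mathbb R^d$. Each of them is a combination of $\xi$ and any other normal from its class. Hence the normals attaining $M_+$ span a space of dimension at least $d-1$. The vector $w-M_+v$ lies in the tangent cone of $\bar\Omega$ at $b$ and is orthogonal to all these normals. It is therefore a multiple of an edge direction. The same holds for $M_-v-w$.

The sum of these two vectors is $(M_--M_+)v$. Since $v$ is generic and $d\ge3$, it is not in the span of two edge directions. Thus $M_+=M_-$. Then $w-M_+v$ is orthogonal to all the normals at $b$, and so $w=M_+v$.

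*Step 3: the other end of the chord.* By Step 2 and Lemma 4.2, the other endpoint $b'$ maximizes or minimizes $\langle\xi,\cdot\rangle$ over $\bar\Omega$. If $b'$ lay in a face of dimension at most $d-2$, the differences between $b$ and the vertices of that face would span a proper subspace containing $v$. Hence $b'$ is in the relative interior of a facet. That facet is orthogonal to $\xi$, a contradiction. ∎

Lemma 5.1 leaves finitely many possible normals for a whole cone of directions. We can now return to the short moves.

**Lemma 5.2** *Let the problem be symmetric. For every edge of $\Omega$ there is a central vector that is not orthogonal to it.*

**Proof** Let $b$ be an endpoint of the edge, and let $C$ be the open cone generated by $b-\Omega$. Let $\Xi$ be the finite set of vectors of dual norm one that are orthogonal to a facet of $\Omega$. By Lemma 5.1, almost every direction in $C$ has its normal in $\Xi$.

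If $\xi\in\Xi$ is not central, choose $x$ at which (4) fails. The vectors $v$ for which $v,w(x),J(x)v$ are dependent then form a proper algebraic set. By Lemma 3.3, $\xi$ is the normal of only a null set of directions.

Thus almost every $v\in C$ satisfies $\|v\|=\langle\xi,v\rangle$ for some central $\xi\in\Xi$. As $\Xi$ is finite, this extends to the closure of $C$, which contains a nonzero vector parallel to the edge. ∎

## 6 The Symmetric Problems

We can now show that the two examples of Sec. 2 are the only ones.

**Theorem 6.1** *Let $\Omega$ be the interior of a bounded convex polytope of dimension $d\ge3$. Let $\phi\in C^3(\Omega)$ be steep with positive definite Hessian, and let $\|\cdot\|$ be any norm. Problem (1) is symmetric if and only if, in suitable affine coordinates, $\|v\|=\max_j|v_j|/m_j$ with all $m_j>0$ and one of the following holds.*

1. *$\Omega=\Delta$ and $\phi(x)=\gamma\sum_{j=1}^{d+1}x_j\log x_j$ for a constant $\gamma>0$.*
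2. *$\Omega=(0,1)^d$ and $\phi(x)=\sum_{j=1}^df_j(x_j)$.*

**Proof** Sufficiency was shown in Sec. 2, so assume that the problem is symmetric.

*The domain and the generator.* By Lemma 4.3, each central vector presents $\bar\Omega$ as a pyramid or as a frustum. The two types cannot coexist. The apex of a pyramid is adjacent to all other vertices, whereas a vertex of a frustum is adjacent to only one vertex of the opposite base.

Suppose first that all central vectors give pyramids. By Lemma 5.2, every edge contains the apex of one of them. The intersection of their bases is therefore a face without edges, so at most one vertex is not an apex. No apex lies in the affine hull of the other vertices. Hence the vertices are affinely independent and $\Omega$ is a simplex. After relabeling, Lemma 4.3 supplies the hypothesis of Lemma 4.4, which gives the first form of $\phi$.

Suppose next that all central vectors give frusta. By Lemma 5.2, for each edge at a vertex there is a central vector that is orthogonal to all the other edges at that vertex, but not to this one. The edges at each vertex are thus linearly independent, so each vertex lies on exactly $d$ edges and $d$ facets.

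The $d$ central vectors obtained at one vertex form a basis. Use them as coordinates, normalized so that the bases are $x_i=0$ and $x_i=1$. Every vertex lies on $d$ of these $2d$ facets, so there are no other facets and $\Omega=(0,1)^d$. By Lemma 4.3, the field of the $i$'th central vector is parallel to the $i$'th axis. Hence $H$ is diagonal and $\phi$ is separable.

*Normals on the simplex.* We may take $\gamma=1$. Let $v$ be generic, so that all $v_j\ne0$. Represent its normal by $t\in\mathbb R^n$, defined up to adding a constant, and put $\bar t=\sum_jx_jt_j$. Then

$$w_j=x_j(t_j-\bar t),\qquad (Jv)_j=v_j(t_j-\bar t)-x_j\langle t,v\rangle .$$

By Lemma 3.3, the $n\times4$ matrix with rows $(x_j,\ x_jt_j,\ v_j,\ v_jt_j)$ has dependent columns. Its minor on any four rows $i,j,k,l$ is a homogeneous polynomial in $x$ that vanishes on $\Delta$, and hence identically. The coefficient of $x_ix_j$ gives

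$$(t_i-t_j)(t_k-t_l)\,v_kv_l=0 .$$

Choose $i,j$ with $t_i\ne t_j$. The other coordinates of $t$, of which there are at least two, then share a value $\tau$. Applying the identity to the pairs $(i,k)$ and $(j,l)$ shows that $t_i=\tau$ or $t_j=\tau$. The normal is therefore a multiple of a single coordinate functional.

*Normals on the cube.* Put $\sigma_j=1/f_j''$. By steepness, $f_j'$ is unbounded at both ends of $(0,1)$. The positive function $\sigma_j$ thus takes arbitrarily small values near both ends, and cannot be monotone.

Let $v$ be generic with normal $t$. Then $w_j=\sigma_jt_j$ and $(Jv)_j=\sigma_j't_jv_j$. Dividing the $j$'th coordinate by $v_j$ in Lemma 3.3 shows that the planar points

$$P_j(x_j)=\big(\sigma_j(x_j)t_j/v_j,\ \sigma_j'(x_j)t_j\big),\qquad j=1,\dots,d,$$

are collinear for every $x$. Suppose that two coordinates of $t$ are nonzero, say $t_1$ and $t_2$. Fix $x_3$, and choose $x_2$ with $P_2\ne P_3$. Then $P_1(x_1)$ stays on a fixed line, so $A+B\sigma_1+C\sigma_1'=0$ for constants with $(B,C)\ne(0,0)$. Every solution of this equation is monotone, a contradiction. Again the normal is a multiple of a coordinate functional.

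*The norm.* In both cases put $m_j=\max\{v_j:\|v\|\le1\}$, so that $\|v\|\ge\max_j|v_j|/m_j$. The normal of a generic vector has dual norm one, and is therefore one of the functionals $\pm v_j/m_j$. Equality thus holds in almost every direction, and by continuity everywhere. ∎

For example, the Itakura–Saito generator $-\sum_j\log x_j$ gives a symmetric problem for no norm when $n\ge4$. The relative entropy loses its symmetry under the $\ell_1$ and $\ell_2$ norms.

The theorem also covers max-ent with general features on a finite sample space. When the feature vectors affinely span $\mathbb R^d$, the means of the Gibbs distributions fill the interior of their convex hull. The relative entropy within this family is the Bregman divergence of the conjugate of the log-partition function, which is a generator in our sense (Wainwright and Jordan, 2008). For $d\ge3$, no norm makes this family of problems symmetric unless the hull is a simplex or a parallelotope.

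## 7 The Second Feature

In applications, the order in which constraints become tight may matter more than the residuals, since it determines which features enter the model. One could hope that other divergences preserve at least this order. We show that they fail at the first opportunity.

Let $\Omega=\Delta$ and let the norm be the ordinary max-norm. Suppose that $u-q$ has a unique coordinate $i$ of largest absolute value. As $\delta$ decreases from $\|u-q\|$, constraint $i$ is initially the only tight one, in both problems and for every generator. If one further constraint becomes tight strictly before all the others, we call its index the *second feature*.

Say $u_i>q_i$, and let $\Phi$ be the flow of $\xi_i$. By the optimality conditions, until another constraint becomes tight the two solutions are $p=\Phi_{-\lambda}(u)$ and $\tilde p=\Phi_\lambda(q)$, with $\lambda$ increasing from zero.

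For the relative entropy these curves can be written as

$$p=e_i+z(u-e_i),\qquad \tilde p=e_i+(q-e_i)/z,$$

with $z$ increasing from one. Then $p-q=z(u-\tilde p)$, so the second features agree.

**Theorem 7.1** *Let $n\ge7$, and let $\phi\in C^3(\Delta)$ be steep with positive definite Hessian. Unless $\phi$ is a positive multiple of $\sum_jx_j\log x_j$, there is a nonempty open set of pairs $(u,q)$ for which the max-norm problem and its swap have different second features.*

**Proof** Assume that no such open set exists. Put $V_{ij}=\langle\xi_i,H^{-1}\xi_j\rangle$, and call $i$ *dominant* at $x$ if $|V_{ij}|<V_{ii}$ for all $j\ne i$. By the strict Cauchy–Schwarz inequality, an index with the largest $V_{ii}$ is dominant.

*Step 1: ties occur in both problems together.* Let $i$ be dominant at $x$, and let $w$, $J$, and $\Phi$ belong to $\xi_i$. For $j\ne i$ and $s=\pm1$ define $\rho_{j,s}(v)=v_i-sv_j$. Dominance says that all these functionals are positive on $w=w(x)$.

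Take $\rho=\rho_{j,s}$ and $\rho'=\rho_{k,s'}$ with $j\ne k$, and let $E=\ker\rho\cap\ker\rho'$. Choose $v\in E$ with $|v_l|<v_i$ for all $l\notin\{i,j,k\}$. Since $n\ge7$, such vectors form a nonempty open cone in $E$. Scale $v$ so that, on $v+\tau w$ with $|\tau|\le2$, the $i$'th coordinate and all the functionals other than $\rho,\rho'$ are positive.

Put $q=x-rv$ and $u=\Phi_r(x)$ for small $r>0$. For $0\le\lambda\le2r$, both vectors $\Phi_{-\lambda}(u)-q$ and $u-\Phi_\lambda(q)$ equal

$$rv+(r-\lambda)w+O(r^2),$$

and both have derivative $-w+O(r)$ in $\lambda$. Along each of them, $\rho$ and $\rho'$ decrease strictly from positive to negative values, while the other functionals stay positive. In each problem the second feature is thus $j$ or $k$, according to which of $\rho,\rho'$ vanishes first.

In the original problem they vanish together, at $\lambda=r$. An arbitrarily small change of $q$ breaks this tie in either direction, and strict outcomes persist under small changes of $(u,q)$. By our assumption, the swapped problem must therefore have a tie too. Hence $u-\Phi_\lambda(q)\in E$ for some $\lambda\in[0,2r]$, and Lemma 3.2 gives $Jv\in E+\mathbb Rw$. By linearity this holds for all $v\in E$.

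*Step 2: identity (4) holds wherever $i$ is dominant.* Define $\alpha_\rho(v)=\rho(Jv)/\rho(w)$. By Step 1, $\alpha_\rho-\alpha_{\rho'}$ vanishes on $E$, so

$$\alpha_\rho-\alpha_{\rho'}=a_{\rho\rho'}\,\rho-a_{\rho'\rho}\,\rho' .$$

Three functionals with distinct indices are linearly independent. Summing this identity around such triples shows that $a_{\rho\rho'}=a_\rho$ does not depend on $\rho'$. Hence $\alpha_\rho-a_\rho\rho$ is a single functional $\beta^\top$, and every $\rho$ is a left eigenvector of $J-w\beta^\top$.

Up to scale, the only linear relation among the four functionals with indices $j$ and $k$ is $\rho_{j,+}+\rho_{j,-}=\rho_{k,+}+\rho_{k,-}$. Their eigenvalues must therefore agree. As the functionals span the dual space, $J-w\beta^\top$ is scalar.

*Step 3: an index that is dominant somewhere has $w(x)$ parallel to $e_i-x$ everywhere.* Let $U$ be a connected component of the open set where $i$ is dominant. By Lemma 4.1, applied on overlapping balls, the lines of $w$ over $U$ have a common point $c$. By continuity of $w$, this point is not in $U$.

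Dominance depends only on the direction of $w$, which is constant along each of these lines within $U$. So the intersection of $U$ with the corresponding chord is both open and closed, and $U$ contains the whole chord. By Lemma 4.2 all these chords end at $e_i$, whence $c=e_i$. The direction $e_i-x$ satisfies the dominance inequalities at every point of $\Delta$. Thus $U$ has no boundary point in $\Delta$, and $U=\Delta$.

*Step 4: at most one index is never dominant.* Let $A$ be the set of indices that are dominant somewhere, and suppose that $j,k\notin A$ are distinct. For $i\in A$, Step 3 gives

$$H(x)(e_i-x)=\frac{1-x_i}{V_{ii}}\,\xi_i . \tag{5}$$

The left side is the gradient of $\phi(x)+\langle\theta(x),e_i-x\rangle$. This function therefore depends only on $x_i$, and so does $V_{ii}$. Along the flow of $\xi_i$ we have $dx_i/ds=V_{ii}$, and $x_i$ approaches zero only as $s\to-\infty$. Hence $V_{ii}$ takes arbitrarily small values at arbitrarily small $x_i$.

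Put $y=e_j-e_k$. By (5), $\langle\theta(x),y\rangle$ is invariant under homotheties centered at $e_i$, for $i\in A$. Differentiating in direction $y$ shows that $x_j\langle H(x)y,y\rangle$ is invariant too.

Starting from a fixed point, these homotheties let us assign any small positive values to the coordinates in $A$ while preserving the ratios of the other coordinates. At the resulting points $x_j$ is bounded below, so $\langle Hy,y\rangle$ is bounded above. By Cauchy–Schwarz, $V_{jj}\ge1/\langle Hy,y\rangle$ is bounded below. Yet we can make all $V_{ii}$ with $i\in A$ arbitrarily small at once. An index outside $A$ then has the largest diagonal entry and is dominant, a contradiction.

Thus $|A|\ge n-1$, and Lemma 4.4 completes the proof. ∎

## 8 Conclusions

Among smooth steep Bregman divergences and arbitrary norms, the exchange symmetry characterizes the problem of Dubiner and Singer on every alphabet of at least four symbols. Apart from the scale of the objective, their multiplicities are the only freedom it leaves. On other polytopes of dimension at least three it survives only when the coordinates do not interact.

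Our arguments do not cover dimension two, generators that are not steep, or domains that are not polytopes. Some condition of this kind is needed, since on all of $\mathbb R^d$ the squared Euclidean distance is symmetric for every norm. It would be interesting to know whether simplices and parallelotopes remain the only possibilities among all bounded convex domains of dimension at least three.
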